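# Lipschitz Test Functions for the Filter of an HMM: an Entropy Threshold for Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract :** Consider a finite hidden Markov model with positive transition and emission probabilities, and its prediction filter, run with a possibly wrong positive transition matrix $\theta$. LeGland and Mével showed that stationary averages of test functions with Lipschitz gradient are differentiable in $\theta$. We prove that this extends to all Lipschitz test functions, at a given $\theta$, if and only if the stationary filter has a density. For two states, informative rational emissions and every invertible rational $\theta$, we prove that there is a density when the entropy of the associated matrix product exceeds the forgetting rate of the filter. There is none when it is smaller. For rational models with $N$ states, under a Zariski density condition, we obtain two thresholds whose ratio is at most $N-1$. Explicit binary examples are given on both sides.

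**Keywords :** hidden Markov models, linear response, Blackwell measure, absolute continuity

## 1 INTRODUCTION

The analysis of recursive maximum likelihood by LeGland and Mével [16] rests on differentiating the invariant measure of the filter with respect to the transition matrix. Their ergodic theorem [16, Proposition 2.3] applies to Lipschitz test functions. Their differentiation result [16, Proposition 3.3] asks for a Lipschitz *gradient*. We study whether differentiability survives without this extra hypothesis.

In a first part, we show that it survives exactly when the law of the stationary filter is absolutely continuous (Theorem 2.2). For a correctly specified filter, this law is the measure introduced by Blackwell [5]. In a second part, we give an entropy criterion for absolute continuity when the filter has rational coefficients (Theorem 4.4). For two states, it decides every such model outside an equality case. The closest earlier results are the following :

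- Linear response for stationary measures of iterated function systems is studied by Kloeckner [15].
- For the Blackwell measure of the binary symmetric model, regions of singularity were found by Bárány, Pollicott and Simon [2]. Absolute continuity for *almost every* parameter in certain regions has been obtained by transversality [1, 3]. That method does not decide a given parameter.
- For i.i.d. matrix products, finitely supported laws with an absolutely continuous stationary measure were constructed by Bourgain [6] and by Benoist and Quint [4]. Kittle [14] gives a criterion in $PSL_2(\mathbf R)$, in which the ratio of entropy to Lyapunov exponent must exceed a large quantity depending on arithmetic heights. At the natural threshold, Hochman and Solomyak [13] obtain full dimension, but not a density.

To our knowledge, Theorem 4.4 is the first criterion that gives a density for each rational parameter down to the natural threshold, and Example 4.6 is the first explicit absolutely continuous Blackwell measure for the binary symmetric model.

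We use the model of [16]. Under $P^\alpha$, $\{X_n, n\in\mathbf Z\}$ is a stationary Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, with transition matrix $Q_\alpha$. Given this chain, the observations $Y_n\in O=\{1,\dots,M\}$ are independent, and $Y_n=\ell$ with probability $b^\ell_{X_n}$. Let $\Theta^+$ be the set of stochastic matrices with positive entries. The following are assumed throughout.

**Assumption A' :** The true parameter $\alpha$ and the filter parameter $\theta$ belong to $\Theta^+$.

**Assumption B :** $b_{\min}=\min_{i,\ell}b_i^\ell>0$.

**Notations.** Let $\mathcal P(S)$ be the simplex, let $e=(1,\dots,1)^*$, and put

$$A_\ell=Q_\theta^*\operatorname{diag}(b^\ell),\qquad f_\theta^\ell(p)=\frac{A_\ell\,p}{\langle b^\ell,p\rangle},\qquad G_n=A_{Y_n}\cdots A_{Y_1}.$$

The filter obeys $p_{n+1}=f_\theta^{Y_n}(p_n)$. By [16, Lemmas 2.2 and 3.1], the filter and its gradient stay bounded and forget their initial conditions, uniformly in the observations and locally uniformly in $\theta$. Hence the filter $p_n(\theta)$ started in the infinite past is $C^1$ in $\theta$, with a locally uniformly bounded gradient $\zeta_n(\theta)$.

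The law $\mu^\theta$ of $(X_0,Y_0,p_0(\theta))$ is the unique invariant law of the chain $(X_n,Y_n,p_n)$. Its marginal on $\mathcal P(S)$ is denoted by $\nu^\theta$. Densities on $\mathcal P(S)$ refer to $(N-1)$-dimensional Lebesgue measure. Expectations are under $P^\alpha$, and $H$ is Shannon entropy.

## 2 LIPSCHITZ TEST FUNCTIONS

**Lemma 2.1** *The measure $\nu^\theta$ is either absolutely continuous or singular. It is singular if $\det Q_\theta=0$.*

PROOF. If $\det Q_\theta=0$, then $\nu^\theta$ is carried by the range of $Q_\theta^*$, a proper subspace. Otherwise each $f^\ell_\theta$ is a diffeomorphism onto its image. The absolutely continuous and singular parts of $\mu^\theta$ are then both invariant, so one of them vanishes. $\square$

We use three published facts. The Lipschitz-free space $\mathcal F(\mathbf R^d)$ is the closed span of the functionals $\varphi\mapsto\varphi(x)-\varphi(y)$ on Lipschitz functions. Its dual is the space of Lipschitz functions modulo constants.

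- (F1) $\mathcal F(\mathbf R^d)$ is weakly sequentially complete [10].
- (F2) Every element of $\mathcal F(\mathbf R^d)$ has the form $\varphi\mapsto\int\langle\nabla\varphi,F\rangle\,dx$ with $F\in L^1(\mathbf R^d;\mathbf R^d)$ [11].
- (F3) If a finite $d\times d$ matrix-valued measure $\mathbf m$ on $\mathbf R^d$ has divergence-free rows, then the matrix $d\mathbf m/d|\mathbf m|$ is not invertible, almost everywhere for the singular part of $|\mathbf m|$ [12, Theorem 1.1].

**Theorem 2.2** *Under Assumptions A' and B, the following are equivalent :*

- *(i) For every $g$ on $S\times O\times\mathcal P(S)$ which is Lipschitz in $p$, the map $\theta'\mapsto\mu^{\theta'}(g)$ is differentiable at $\theta$.*
- *(ii) For every such $g$, this map has one-sided directional derivatives at $\theta$ in all directions.*
- *(iii) $\nu^\theta$ is absolutely continuous.*

*The gradient is then $\mathbf E[\nabla_pg(X_0,Y_0,p_0(\theta))\,\zeta_0(\theta)]$.*

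PROOF. Assume (iii). By Rademacher's theorem, $g$ is a.s. differentiable at $p_0(\theta)$. The chain rule and dominated convergence give (i) and the formula. Clearly (i) implies (ii).

Assume (ii), and identify the affine hull of $\mathcal P(S)$ with $\mathbf R^d$, $d=N-1$. For a vector $\xi$ with $\langle e,\xi\rangle=0$, define $\theta_t$ by $Q_{\theta_t}=Q_\theta+t\,e\,\xi^*$. This perturbation translates all the filter maps :

$$f^\ell_{\theta_t}(p)=f^\ell_\theta(p)+t\,\xi .$$

For a Lipschitz function $\varphi$, take $g(i,\ell,p)=\varphi(p)-\varphi(f_\theta^\ell(p))$. Both $p_0(\theta_t)$ and $p_1(\theta_t)$ have law $\nu^{\theta_t}$. Therefore $\mu^\theta(g)=0$, and

$$\frac{\mu^{\theta_t}(g)}t=\int\frac{\varphi(p)-\varphi(p-t\xi)}t\,\nu^{\theta_t}(dp)=:D_t(\varphi).$$

Each $D_t$ belongs to $\mathcal F(\mathbf R^d)$, as a Bochner integral. By (ii), the sequence $D_{1/k}$ is weakly Cauchy. By (F1) and (F2), its limit is represented by some $F_\xi\in L^1$.

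For smooth compactly supported $\varphi$, the limit also equals $\int\langle\nabla\varphi,\xi\rangle\,d\nu^\theta$. Thus

$$\operatorname{div}(\xi\,\nu^\theta-F_\xi\,dx)=0 .$$

Letting $\xi$ run through a basis, we obtain a matrix-valued measure with divergence-free rows. Its singular part is the identity matrix times the singular part of $\nu^\theta$. By (F3), this part is zero. $\square$

## 3 EXPANSION OF SMALL SETS

This section proves the estimate behind our density criterion. The method is that of Bourgain and Gamburd [7], as extended to noncompact groups in [6, 8, 9]. We need an exponentially small bound for the random conjugates of an *arbitrary* nontrivial word exponentially close to the identity. The use of conjugates goes back to Powers [18].

**Assumption R :** The entries of $Q_\theta$ and the $b_i^\ell$ are rational, $\det Q_\theta\ne0$, and the $A_\ell$ generate a Zariski dense subgroup of $PGL_N$.

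No arithmetic condition is placed on $\alpha$. Assumption R is in force throughout this section.

**Notations.** Let $\mathbf G=PGL_N(\mathbf R)$, with identity component $\mathbf G^\circ$ and Lie algebra $\mathfrak g$. We embed $\mathbf G$ in $\operatorname{End}(\mathfrak g)$ by the adjoint representation, and use the Hilbert–Schmidt norm in a rational basis. Let $U_r\subset \mathbf G$ be the ball of radius $r$ around $1$, and let $L^{(r)}$ be the $r$-neighbourhood of a set $L$.

Let $\mathcal X$ be the manifold of complete flags in $\mathbf R^N$, with its rotation invariant probability measure $\mathrm{vol}$. Let $J_g$ be the density of the image of $\mathrm{vol}$ under $g$. The formula

$$\pi(g)\phi=J_g^{1/2}\,\phi\circ g^{-1}$$

defines a unitary representation on $L^2(\mathcal X)$.

Let $\mathbf G$ act on $\operatorname{End}(\mathfrak g)$ by left multiplication, and decompose the exterior algebra of $\operatorname{End}(\mathfrak g)$ into irreducible representations over $\mathbf Q$. Let $\mathcal W$ be the finite family of nontrivial summands. They are absolutely irreducible, faithful and of determinant one. Fix rational bases, and an integer $q\ge2$ such that, in $\mathfrak g$ and in each $W\in\mathcal W$, the $A_\ell^{\pm1}$ have operator norm at most $q$ and entries in $q^{-1}\mathbf Z$.

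A random product $w=A_{\ell_m}\cdots A_{\ell_1}$ is *admissible* if its law is a mixture of laws under which the letters are independent, each taking every value with probability at least $b_{\min}$.

**Lemma 3.1** *For every $D$ there is $c_0>0$ such that, for all large $m$, all admissible $w$ of length $m$, and all nonzero homogeneous rational polynomials $F$ of degree at most $D$ in the $N^2$ matrix entries,*

$$P[F(w)=0]\le e^{-c_0m}.$$

PROOF. Let $\Gamma_k\subset SL_N(\mathbf Q)$ be generated by the matrices $v^{-1}v'$, where $v$ and $v'$ are products of the same $k$ letters in any two orders. Then $\Gamma_{k+1}$ contains $\Gamma_k$ and each $A_\ell^{-1}\Gamma_kA_\ell$. The identity components of the Zariski closures therefore stabilize at a normal subgroup of $SL_N$.

If this subgroup were trivial, the $\Gamma_k$ would be finite, and of bounded order by Minkowski's theorem. Their union would be a finite normal subgroup, hence central. The $A_\ell$ would then commute in $PGL_N$, contrary to Assumption R. We can thus fix $k$ with $\Gamma_k$ Zariski dense in $SL_N$.

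For all large primes $\mathfrak p$, such a group maps onto $SL_N(\mathbf F_{\mathfrak p})$ [17], and the resulting Cayley graphs form a family of expanders [19]. Let $f$ be a function on $GL_N(\mathbf F_{\mathfrak p})$ with sum zero on each fibre of the determinant. If $v$ is a product of $k$ independent letters as above, expansion gives

$$\|\mathbf E\,vf\|_2^2=\|f\|_2^2-\tfrac12\sum_{v,v'}P[v]P[v']\,\|vf-v'f\|_2^2\le(1-c)\|f\|_2^2,$$

with $c>0$ independent of $\mathfrak p$. So the law of $w$ modulo $\mathfrak p$ is within $\ell^2$-distance $Ce^{-c'm}$ of a law which is uniform on each fibre.

Scale $F$ to have coprime integer coefficients. It has at most $D\mathfrak p^{N^2-1}$ zeros modulo $\mathfrak p$. By homogeneity, each fibre has the same number of zeros as at least $(\mathfrak p-1)/N$ fibres. The zeros thus form a fraction at most $C/\mathfrak p$ of each fibre, and

$$P[F(w)=0]\le C/\mathfrak p+C\,\mathfrak p^{N^2/2}e^{-c'm}.$$

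Choose $\mathfrak p$ of order $e^{c'm/N^2}$. $\square$

For the rest of this section, fix $\tau>0$, and then $\eta\in(0,\frac12]$ sufficiently small in terms of $\tau$. Let $n$ be large and $m=\lfloor\eta n\rfloor$. We consider

- an admissible product $w$ of length $m$,
- an element $u\in U_{3e^{-\tau n}}$, $u\neq1$, which is a word of length at most $2n$ in the $A_\ell^{\pm1}$,
- the law $\sigma$ of $w^{-1}u^{\pm1}w$, with an independent fair sign.

The law $\sigma$ is symmetric and is carried by words of length at most $3n$. These lie in $U_{3e^{-\tau n/2}}$, provided $4\eta\log q\le\tau$. In particular they have operator norm at most $2$. Constants below do not depend on $n$, $u$ or the law of $w$.

**Lemma 3.2** *There are $a>0$ and $C_0\ge1$ such that, for all large $n$, all $l\ge1$ and all proper closed connected subgroups $L$ of $\mathbf G^\circ$,*

$$\sigma^{*l}\big(L^{(\exp(-C_0nl))}\big)\le e^{-anl}.$$

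PROOF. We first bound the mass of the stabilizer of a rational line in a representation $W\in\mathcal W$, of dimension $r$.

*Step 1 : $u$ is large at some prime.* In $W$, the matrix $u-1$ has a nonzero entry $t\in\mathbf Z[1/q]$ with $|t|\le Ce^{-\tau n}$. By the product formula, $\|u\|_{\mathfrak p}\ge e^{2\tau_1n}$ for some prime $\mathfrak p\mid q$. Here $\tau_1>0$ does not depend on $\eta$, and $\|\cdot\|_{\mathfrak p}$ is the $\mathfrak p$-adic maximum norm.

Write $u=k\operatorname{diag}(t_1,\dots,t_r)\,k'$ with $k,k'\in GL_r(\mathbf Z_{\mathfrak p})$ and $|t_i|_{\mathfrak p}$ nonincreasing. Since the determinant is one, $|t_r/t_1|_{\mathfrak p}\le e^{-2\tau_1n}$. Put $\Lambda_-(x)=(k'x)_1$ and $\Lambda_+(x)=(k^{-1}x)_r$. Let $R_\pm$ be the set of rational lines $[x]$ such that

$$|\Lambda_\pm(x)|_{\mathfrak p}\le e^{-\tau_1n}\|x\|_{\mathfrak p}.$$

Then $u$ maps the complement of $R_-$ into $R_+$.

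*Step 2 : $w$ avoids $R_\pm$.* Fix a rational $x$ with $\|x\|_{\mathfrak p}=1$. The linear form $T\mapsto\Lambda_\pm(Tx)$ on $\operatorname{End}(W)$ has $\mathfrak p$-adic norm one. If $w[x]\in R_\pm$, this form is at most $e^{-\tau_1n}$ at the integer matrix $T=q^mw$.

View any $r^2$ such matrices as vectors. Their determinant is an integer of $\mathfrak p$-adic size at most $e^{-\tau_1n}$ and of real size at most $Cq^{2mr^2}$. It vanishes if $2\eta r^2\log q<\tau_1$. So all these $w$ lie in one rational hyperplane of $\operatorname{End}(W)$.

By Burnside's theorem, this hyperplane does not contain $\mathbf G$. After clearing a power of the determinant, its equation is a nonzero homogeneous polynomial of bounded degree. Lemma 3.1 gives $P[w[x]\in R_\pm]\le e^{-c_0m}$.

*Step 3 : averaging.* Let $f\ge0$ be a unit vector in the $\ell^2$ space of the rational lines of $W$. By Steps 1 and 2,

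$$\mathbf E\langle uwf,wf\rangle\le\mathbf E\|\mathbf 1_{R_-}wf\|_2+\mathbf E\|\mathbf 1_{R_+}wf\|_2\le2e^{-c_0m/2}.$$

The self-adjoint operator defined by $\sigma$ on this space therefore has norm at most $e^{-an}$, with $a=c_0\eta/3$. Hence the stabilizer of any rational line has $\sigma^{*l}$-mass at most $e^{-anl}$.

*Step 4 : reduction to a stabilizer.* Let $\Sigma$ be the part of the support of $\sigma^{*l}$ in the stated neighbourhood of $L$, and let $D=\dim\operatorname{End}(\mathfrak g)$. The group $L$ is trivial or preserves the nonzero proper subspace $\operatorname{Lie}L$. It thus spans a proper subspace of $\operatorname{End}(\mathfrak g)$.

A product of at most $D$ elements of $\Sigma$ has operator norm at most $2^{Dl}$, has entries in $q^{-3nlD}\mathbf Z$, and is within $C2^{Dl}e^{-C_0nl}$ of $L$. The determinant of any $D$ such products is a multiple of $q^{-3nlD^2}$, of size at most $C2^{D^2l}e^{-C_0nl}$. It vanishes if $C_0$ is large. These products span the unital algebra $\mathcal A$ generated by $\Sigma$, so $\mathcal A$ is a proper rational subspace.

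The subspace $\mathcal A$ is invariant under $\Sigma$. It is not invariant under $\mathbf G$, since it contains $1$ and $\mathbf G$ spans $\operatorname{End}(\mathfrak g)$. Its top exterior power therefore has a nonzero component in some $W\in\mathcal W$. The line of this component is fixed by $\Sigma$, and Step 3 applies. $\square$

We quote the flattening lemma of Boutonnet, Ioana and Salehi Golsefidy [9, Lemma 4.1], for the connected simple centre-free group $\mathbf G^\circ$. Let $P_\delta$ be the uniform probability density on $U_\delta$.

**Lemma 3.3** *Given $a_0,\kappa>0$, there are $\beta,\gamma>0$ such that the following holds for all small $\delta$. Let $\omega$ be a symmetric probability measure carried by $U_{\delta^{-\beta}}\cap\mathbf G^\circ$, with $\|\omega*P_\delta\|_2\ge\delta^{-a_0}$. Assume that $\omega*\omega(L^{(\rho)})\le\delta^{-\gamma}\rho^\kappa$ for all $\rho\ge\delta$ and all proper closed connected subgroups $L$. Then*

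$$\|\omega*\omega*P_\delta\|_2\le\delta^\gamma\|\omega*P_\delta\|_2 .$$

Let $\Delta\ge0$ be the Casimir operator of $SO(N)$ on $\mathcal X$. Let $\mathcal H_j$ be the spectral subspace of $1+\Delta$ for $[4^j,4^{j+1})$, with orthogonal projection $\Pi_j$.

**Lemma 3.4** *There is a compact neighbourhood $\Omega$ of $1$ in $\mathbf G^\circ$ such that, for all unit vectors $\phi\in\mathcal H_j$ and $\psi\in L^2(\mathcal X)$,*

$$\int_\Omega|\langle\pi(g)\phi,\psi\rangle|^2dg\le C\,2^{-j/2}.$$

PROOF. For $N\ge3$, take $\Omega$ right invariant under $SO(N)$. By Weyl's formula, the irreducible representations of $SO(N)$ in $\mathcal H_j$ have dimension at least $c2^j$. Schur orthogonality gives the bound $C2^{-j}$.

For $N=2$, let $\Omega$ consist of the $k\,a_t\,k'$, where $k,k'$ are rotations, $a_t=\operatorname{diag}(e^{t/2},e^{-t/2})$ and $0\le t\le1$. Let $\phi_r$ be the characters of the circle $\mathcal X$. Integration over $k$ and $k'$ gives

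$$\sum_{r,r'}|\hat\phi(r)|^2\,|\hat\psi(r')|^2\,|\langle\pi(a_t)\phi_r,\phi_{r'}\rangle|^2 .$$

Each matrix coefficient is an oscillatory integral with phase $r\Psi_t(x)-r'x$, where $\Psi_t'(x)=(\cosh t-\sinh t\cos x)^{-1}$. Since $|\Psi_t''|+|\Psi_t'''|\ge ct$, van der Corput's lemma bounds it by $C(t|r|)^{-1/3}$. Integration in $t$ gives $C2^{-2j/3}$. $\square$

**Proposition 3.5** *There is $c_1>0$ such that, for all large $n$ and all $\sigma$ as above,*

$$\|\pi(\sigma)\phi\|_2\le e^{-c_1n}\|\phi\|_2$$

*whenever $\mathrm{vol}\{\phi\neq0\}$ is below a positive threshold depending on $n$ and $\sigma$.*

PROOF. Apply Lemma 3.3 with $a_0=1/32$ and $\kappa=a/(2C_0)$, and put $I=\lceil N^2/\gamma\rceil$. Let $\delta$ be small in terms of $n$, and put $l_0=\lceil n^{-1}\log(1/\delta)\rceil$. For $l_0\le l\le2^{I+1}l_0$, the support of $\sigma^{*l}$ consists of elements of operator norm at most

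$$2^l\le\delta^{-2^{I+2}/n}.\tag{1}$$

The exponent on the right tends to zero as $n$ grows.

*Non-concentration.* Let $\rho\ge\delta$, $\rho'=C8^l\rho$, and $k=\lfloor\log(1/\rho')/(2C_0n)\rfloor\le l_0$. Suppose that $k\ge1$. If two points $gh$, $gh'$ of the support of $\sigma^{*l}$ lie in $L^{(\rho)}$, then $h^{-1}h'\in L^{(\rho')}$. Conditioning on the first $l-k$ factors and using Lemma 3.2, we get

$$\sigma^{*l}(L^{(\rho)})\le\sigma^{*2k}(L^{(\rho')})^{1/2}\le e^{-ank}\le e^{an}(\rho')^\kappa .$$

The final bound is trivially true if $k\le0$. By (1), it is at most $\delta^{-\gamma}\rho^\kappa$.

*Flattening.* Lemma 3.3 now applies to $\sigma^{*l_0},\sigma^{*2l_0},\dots$, as long as the smoothed norm exceeds $\delta^{-1/32}$. The initial norm is at most $\delta^{-N^2}$. Hence

$$\|\sigma^{*l}*P_\delta\|_2\le\delta^{-1/32}\qquad\text{for some } l\le2^Il_0.$$

*One frequency band.* Let $\phi\in\mathcal H_j$ be a unit vector, with $j$ large, and take $\delta=4^{-j}$. Then $\|\pi(P_\delta)\phi-\phi\|_2\le C2^{-j}$. The support of $\sigma^{*l}*P_\delta$ is covered by $2^{Cl}$ left translates of $\Omega$. Lemma 3.4, the Cauchy–Schwarz inequality and (1) give

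$$\|\pi(\sigma)^l\phi\|_2\le C2^{-j}+C\,2^{Cl}\,2^{j/16}\,2^{-j/4}\le2^{-j/9}.$$

Since $\pi(\sigma)$ is self-adjoint and $l\le Cj/n$, we obtain

$$\|\pi(\sigma)\phi\|_2\le\|\pi(\sigma)^l\phi\|_2^{1/l}\le e^{-cn}$$

for all $j$ beyond some $j_0$.

*All frequencies.* The operator $\pi(\sigma)$ is bounded by a constant on the Sobolev space $H^1(\mathcal X)$. Being self-adjoint on $L^2$, it satisfies $\|\Pi_i\pi(\sigma)\Pi_j\|\le C2^{-|i-j|}$. By Schur's test, its norm on $\bigoplus_{j\ge j_0}\mathcal H_j$ is at most

$$\sum_{k\in\mathbf Z}\min(e^{-cn},C2^{-|k|})\le Cne^{-cn}.$$

The remaining bands form a finite-dimensional space of bounded functions. The projection of $\phi$ on that space has norm at most $C(j_0)\,\mathrm{vol}\{\phi\ne0\}^{1/2}\|\phi\|_2$. The result follows with $c_1=c/2$. $\square$

## 4 THE ENTROPY THRESHOLD

Assume that $\det Q_\theta\ne0$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the Lyapunov exponents of $G_n$ under $P^\alpha$, and let $[G_n]$ be the class of $G_n$ in $\mathbf G$. Define

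$$h=\lim_n\frac{H([G_n])}n=\inf_n\frac{H([G_n])}n,\qquad\chi=\sum_j(\lambda_1-\lambda_j),\qquad\bar\chi=\sum_{i<j}(\lambda_i-\lambda_j).$$

Then $\chi\le\bar\chi\le(N-1)\chi$. For $N=2$, both equal the forgetting rate $\lambda_1-\lambda_2$ of the filter. Moreover $h$ is at most the entropy rate $h_Y$ of the observations, with equality if distinct words of the same length define distinct filter maps.

The exponent $\lambda_1$ is the limit of the normalized log-likelihood. In terms of the contrast function $K(\theta,\alpha)\ge0$ of [16], it equals $-h_Y-K(\theta,\alpha)$. Thus

$$\chi=-N\,[\,h_Y+K(\theta,\alpha)\,]-\log|\det Q_\theta|-\sum_{i\in S}\mathbf E\log b_i^{Y_0}.\tag{2}$$

The idea of the proof is to start the product from a diffuse flag and follow the growth of relative entropy. If $\nu^\theta$ is singular, the flag eventually concentrates on small sets. Proposition 3.5 then forces the growth rate to be strictly smaller than itself.

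**Notations.** For $g$ with singular values $s_1\ge\dots\ge s_N$, let $V(g)=\prod_{i<j}s_i/s_j$. Thus $\mathbf E\log V(G_n)=\bar\chi n+o(n)$.

Fix a small $r_0$. For $r\le r_0$, choose a maximal set $\mathcal D_r\subset\mathbf G$ such that the sets $d\,U_{r/4}$, $d\in\mathcal D_r$, are disjoint. Every $g$ can be assigned a *centre* $d\in\mathcal D_r$ with $g\in d\,U_r$.

For a random flag $x$ with bounded density $\phi$, put

$$\operatorname{Ent}(x)=\operatorname{Ent}(\phi)=\int\phi\log\phi\,d\mathrm{vol}\ge0 .$$

For a discrete variable $Z$, let $\operatorname{Ent}(x|Z)$ be the mean of this quantity over the conditional laws. Further conditioning can only increase it, and

$$\operatorname{Ent}(x|Z)=\operatorname{Ent}(x)+H(Z)-H(Z|x).\tag{3}$$

For fixed $g$, we have $\operatorname{Ent}(gx)=\operatorname{Ent}(x)+\mathbf E\log J_g(gx)$.

**Lemma 4.1** *For all $g$, we have $J_g\le V(g)$ and $\int\log[V(g)/J_g(gx)]\,\mathrm{vol}(dx)\le C$. For all $x\in\mathcal X$, $r\le r_0$ and $R\ge2$,*

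$$\sum_{d\in\mathcal D_r,\ V(d)\le R}\frac{J_d(x)}{V(d)}\le C\,r^{-(N^2-1)}(\log R)^{N-1}.\tag{4}$$

PROOF. Normalize $|\det g|=1$, and represent the $k$-dimensional member of the flag $x$ by a unit vector $x^{(k)}\in\wedge^k\mathbf R^N$. The Jacobian formula on the flag manifold reads

$$J_g(gx)=\prod_{k<N}\|(\wedge^kg)\,x^{(k)}\|^2,\qquad\text{while}\qquad V(g)=\prod_{k<N}\|\wedge^kg\|_{\rm op}^2 .$$

We have $\|(\wedge^kg)x^{(k)}\|\ge\|\wedge^kg\|_{\rm op}|\langle x^{(k)},y^{(k)}\rangle|$, where $y$ is the flag of right singular vectors of $g$. The integral of $-\log|\langle x^{(k)},y^{(k)}\rangle|$ is finite and independent of $y$. This proves the first two claims.

Both $J_g(x)$ and $V(g)$ change by bounded factors when $g$ ranges over $d\,U_{r/4}$. The sum in (4) is therefore at most

$$Cr^{-(N^2-1)}\int_{V(g)\le CR}\frac{J_g(x)}{V(g)}\,dg.$$

Averaging over left rotations replaces $J_g(x)$ by $1$. In the coordinates $\log s_i$, Haar measure has density proportional to $\prod_{i<j}\sinh\log(s_i/s_j)\le V(g)$. These coordinates range over a set of volume $O((\log R)^{N-1})$. $\square$

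**Lemma 4.2** *Let $d$ be a random element of $\mathcal D_{r_0}$ with $V(d)\le e^{Cn}$, $n\ge2$, and let $y$ be a random flag, possibly dependent on $d$. Put $\Phi(d)=\mathbf E\log V(d)-H(d)$. Then*

$$\operatorname{Ent}(dy)\le\operatorname{Ent}(y|d)+\Phi(d)+O(\log n).$$

*If the conditional densities of $y$ given $d$ are bounded by a constant, then $\operatorname{Ent}(dy)\ge\Phi(d)-O(1)$.*

PROOF. By (3),

$$\operatorname{Ent}(dy)=\operatorname{Ent}(y|d)+\mathbf E\log J_d(dy)-H(d)+H(d\,|\,dy).$$

Gibbs' inequality and (4) give $H(d\,|\,dy)\le\mathbf E\log[V(d)/J_d(dy)]+O(\log n)$, which is the upper bound. For the lower bound, drop the first and last terms, which are nonnegative, and use the first part of Lemma 4.1. $\square$

Let $x_0$ be independent of the model, and uniform among the flags whose line meets $\mathcal P(S)$. Put $x_k=G_kx_0$ and $\mathcal E_k=\operatorname{Ent}(x_k)$, so that $0\le\mathcal E_k\le C(k+1)$. The line of $x_k$ is a filter with a random initial condition. Its law therefore converges weakly to $\nu^\theta$.

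**Proposition 4.3** *Under Assumption R, suppose that $h>\bar\chi$ and that $\nu^\theta$ is singular. There is $c>0$ such that, for every large $n$ and all $k\ge k_0(n)$,*

$$\mathcal E_{k+n}\le\mathcal E_k+\mathcal E_n-cn .$$

PROOF. Put $\tau=(h-\bar\chi)/(4N^2)$ and $\delta=e^{-\tau n}$. Take $\eta$ and $m$ as in Section 3. Write $x_{k+n}=v\,w\,x_k$, where

$$w=[A_{Y_{k+m}}\cdots A_{Y_{k+1}}],\qquad v=[A_{Y_{k+n}}\cdots A_{Y_{k+m+1}}].$$

Given $s=(X_{k+1},X_{k+m+1})$, the variables $x_k$, $w$, $v$ are independent, and $w$ is admissible. Let $d'$ be the centre of $v$ in $\mathcal D_\delta$, and write $v=d'z$ with $z\in U_\delta$. Let $d$ be the centre of $d'w$ in $\mathcal D_{r_0}$. The joint law of $(s,v,w)$ does not depend on $k$.

*Step 1 : many products share a centre.* Integrating (4) in $x$ and applying Gibbs' inequality, we get

$$H(d')\le\bar\chi(n-m)+(N^2-1)\tau n+o(n).$$

Since $H(v)\ge h(n-m)$ and $n-m\ge n/2$, it follows that $H(v\,|\,d',s)\ge3\tau n$ for large $n$.

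Let $\mathsf L$ be the event that the observed value of $v$ has conditional probability at most $\delta$ given $(d',s)$. As $v$ takes at most $M^n$ values,

$$H(v\,|\,d',s)\le\tau n+P[\mathsf L]\,n\log M+1 .$$

Hence $P[\mathsf L]\ge\tau/\log M$.

*Step 2 : a small set.* For fixed $n$, only finitely many pairs of an element $u$ and a conditional law of $w$ occur. Since $\nu^\theta$ is singular, it is carried by an open set of lines of arbitrarily small volume. Its preimage $Z\subset\mathcal X$ can thus be chosen small enough for Proposition 3.5 to apply to all these pairs. By weak convergence, $P[x_k\in Z]\to1$.

Let $\mathcal G=(s,d',\mathbf 1_{\mathsf L},\mathbf 1_Z(x_k))$. Given $\mathcal G$, the variables $x_k$, $w$, $z$ are still independent, and $w$ has its law given $s$. Let $\varrho$ be the probability that two conditionally independent copies of $z$ coincide. The definition of $\mathsf L$ gives $\mathbf E[\varrho\mathbf 1_{\mathsf L}]\le\delta$. For large $n$ and then large $k$, the *good* event

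$$\{x_k\in Z\}\cap\{\varrho\le\sqrt\delta\}$$

therefore has probability at least $\tau/(2\log M)$.

*Step 3 : entropy drops on the good event.* Fix the value of $\mathcal G$. For a function $\phi$ on $\mathcal X$, put

$$T_w\phi=\mathbf E_z\,[\,J_g\cdot\phi\circ g^{-1}\,],\qquad g=w^{-1}zw\in U_{\sqrt\delta}.$$

If $\phi$ is the conditional density of $x_k$, then $T_w\phi$ is that of $w^{-1}zw\,x_k$ given also $w$. By convexity, we always have $\operatorname{Ent}(T_w\phi)\le\operatorname{Ent}(\phi)+C$.

On the good event, let $\phi\ge0$ be any function supported in $Z$. With $z'$ an independent copy of $z$,

$$\mathbf E_w\|T_w\phi\|_2^2\le C\,\mathbf E_{z,z'}\,\mathbf E_w\langle\pi(w^{-1}z'^{-1}zw)\phi,\phi\rangle .$$

The element $u=z'^{-1}z=v'^{-1}v$ is a word of length at most $2n$, and lies in $U_{3\delta}$. The scalar product is unchanged when $u$ is replaced by $u^{-1}$. Proposition 3.5 applies whenever $u\ne1$, so

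$$\mathbf E_w\|T_w\phi\|_2^2\le C(\sqrt\delta+e^{-c_1n})\|\phi\|_2^2\le e^{-c_2n}\|\phi\|_2^2 .$$

The positive operator $\phi\mapsto(T_w\phi)_w$ has $L^1$ norm one. The Riesz–Thorin theorem gives, for $1\le t\le2$,

$$\mathbf E_w\int(T_w\phi)^t\le e^{-c_2n(t-1)}\int\phi^t .$$

For a bounded density $\phi$, there is equality at $t=1$. Differentiating there yields $\mathbf E_w\operatorname{Ent}(T_w\phi)\le\operatorname{Ent}(\phi)-c_2n$.

By conditional independence and (3), $\operatorname{Ent}(x_k|\mathcal G)\le\mathcal E_k+\log(2N^2)$. Averaging over $\mathcal G$, we obtain $c_3>0$ such that

$$\operatorname{Ent}(w^{-1}zw\,x_k\,|\,\mathcal G,w)\le\mathcal E_k-c_3n+C.\tag{5}$$

*Step 4 : comparison with the first $n$ steps.* We have $x_{k+n}=dy$, where

$$y=(d^{-1}d'w)\,(w^{-1}zw)\,x_k.$$

Both $d$ and the factor $d^{-1}d'w\in U_{r_0}$ are functions of $(\mathcal G,w)$. So (5) gives $\operatorname{Ent}(y|d)\le\mathcal E_k-c_3n+C$. By Lemma 4.2,

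$$\mathcal E_{k+n}\le\mathcal E_k+\Phi(d)-c_3n+O(\log n).$$

Now make the same decomposition at $k=0$. The law of $d$ is unchanged. This time $y$ has bounded conditional densities, because $x_0$ is independent of the observations and $d^{-1}vw$ stays in a fixed compact set. The second part of Lemma 4.2 gives $\Phi(d)\le\mathcal E_n+O(1)$, and the result follows. $\square$

**Theorem 4.4** *Under Assumptions A' and B, let $\det Q_\theta\neq0$.*

- *(i) If $h<\chi$, then $\nu^\theta$ is singular. For some Lipschitz $g$, the map $\theta'\mapsto\mu^{\theta'}(g)$ then fails to have a one-sided directional derivative at $\theta$.*
- *(ii) If Assumption R holds and $h>\bar\chi$, then $\nu^\theta$ is absolutely continuous. This map is then differentiable at $\theta$ for every Lipschitz $g$.*

*For $N=2$, the two thresholds coincide.*

PROOF. By Theorem 2.2 and Lemma 2.1, it is enough to decide absolute continuity.

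(i) This is the usual covering argument, as in [2]. Fix $\epsilon<(\chi-h)/3$, $\epsilon>0$. Markov's inequality, applied to the information of $[G_n]$, gives a set of at most $e^{(h+\epsilon)n}$ values whose probability is bounded below independently of large $n$.

The support of $\nu^\theta$ lies in a compact subset $\mathcal C$ of the open simplex. The map $p\mapsto G_np/\langle e,G_np\rangle$ has Jacobian $|\det G_n|/\langle e,G_np\rangle^N$. With probability tending to one, this is at most $e^{-(\chi-\epsilon)n}$ on $\mathcal C$. By stationarity, $\nu^\theta$ gives a mass bounded below to sets of volume $O(e^{-\epsilon n})$. It is not absolutely continuous.

(ii) Let $\gamma_*=\liminf_k\mathcal E_k/k$, which is finite and nonnegative. If $\nu^\theta$ were singular, iterating Proposition 4.3 would give $\gamma_*\le\mathcal E_n/n-c$ for every large $n$. This implies $\gamma_*\le\gamma_*-c$, a contradiction. $\square$

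**Remark 4.5** The hypotheses can be checked by hand.

(a) *Zariski density.* For two symbols $\ell,\ell'$, put $t_i=b_i^\ell/b_i^{\ell'}$. Suppose that $t_2/t_1,\dots,t_N/t_1$ are multiplicatively independent. The powers of $A_{\ell'}^{-1}A_\ell$ are then Zariski dense in the diagonal torus. A closed subgroup containing this torus lies in the product of the monomial matrices and its own identity component. That component, if proper, has an entry which vanishes identically. Since $A_\ell$ has no zero entry, Zariski density follows. For $N=2$, this argument applies whenever the two states have different emission laws, which is Assumption C of [16].

(b) *The equality $h=h_Y$.* Let $Q_\theta$ be invertible, and let $Q_\theta$ and $b$ be rational, with denominators prime to a prime $\mathfrak p$. Suppose that all rows of $Q_\theta$ are congruent modulo $\mathfrak p$ to one vector $\bar p$. Suppose also that the vectors $\operatorname{diag}(b^\ell)\bar p/\langle b^\ell,\bar p\rangle$ are defined and distinct modulo $\mathfrak p$. The injective maps $f^\ell_\theta$ then send the set of rational vectors of sum one congruent to $\bar p$ into disjoint subsets of itself. Distinct words thus define distinct maps, and $h=h_Y$. If the rational vectors $b^\ell$ are pairwise non-proportional, such $\theta$ are dense in $\Theta^+$ : take $\mathfrak p$ large and $\bar p$ uniform.

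**Example 4.6** Let $N=M=2$, and let the state be observed through a binary symmetric channel with error probability $1/3$. Let $Q_\theta$ be symmetric, with switching probability $a<1/2$, and let $\alpha\in\Theta^+$ be arbitrary. By (2),

$$\chi=2\lambda_1-\log(1-2a)-\log(2/9).$$

For $a=1/3$, the filter stays in $[1/3,2/3]$, so $\lambda_1\ge\log(4/9)$. Hence $\chi\ge\log(8/3)>\log2\ge h$. The differentiability in [16, Proposition 3.3] does not extend to Lipschitz test functions.

For $a=1/7$, Remark 4.5 applies with $\mathfrak p=5$. Since $h_Y\ge H(Y_0|X_0)=\frac13\log(27/4)$,

$$h-\chi=3h_Y+2K(\theta,\alpha)+\log\frac57+\log\frac29\ \ge\ \log\frac{15}{14}>0 .$$

The stationary filter has a density, and differentiability holds for every Lipschitz test function. Taking $\alpha=\theta$, the Blackwell measure of this model is absolutely continuous.

**Remark 4.7** Theorem 4.4 leaves open the case $h=\chi$ for two states, and the range $\chi\le h\le\bar\chi$ for $N\ge3$. Part (ii) does not cover irrational $Q_\theta$ or $b$. Theorem 2.2 has none of these restrictions.
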